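\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\se}{\sigma_\epsilon}
\newcommand{\RMSE}{\mathbf{RMSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{\emph{Exact} Error in Matrix Completion:\\
Missing Blocks and Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Capponi--Stojnic formula for the root mean squared error ($\RMSE$) of nuclear norm completion of an approximately low rank matrix with a missing block. The minimizer can be written down: it is the Nystr\"om extension, and the error is a Schur complement. The formula then follows from Gordon's inequality and the law of large numbers, without Lagrange duality or free probability. The phase transition comes from the same two lemmas. The original derivation takes the small singular values to be equal and regards this as the least favorable choice. We prove the formula in that model and in a larger one. We also show that the upper bound is false if the small singular values are unrestricted, and we give a bound that does hold in that generality.
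\end{abstract}

\section{Introduction}

Matrix completion (MC) is best understood when the observed entries are scattered at random \cite{CR09}. In panel data they often are not. If a group of units is treated from some date onward, their untreated outcomes form one unobserved block \cite{ABDIK21}. Capponi and Stojnic \cite{CS24} analyzed nuclear norm minimization for this pattern when the rank and the side of the block are proportional to the dimension. Their main result \cite[Theorem 3.5]{CS24} is an explicit number $\xi$ that bounds the $\RMSE$ below a phase transition (PT) curve and is approached when the leading singular values are large. This paper gives a simpler proof and clarifies the scope of the result.

\underline{\emph{Main challenges:}} An exact error formula needs precise knowledge of the minimizer and of a random spectrum. In \cite{CS24} the first is sought by passing to a residual program, dualizing it, and then dualizing a second program over its solutions. The second is obtained by computing a whole spectral density with free probability. There is also a question of scope. The theorem is stated for every \emph{tail} (the vector of small singular values) bounded by $\se$. Its derivation, in \cite[Section 3.2]{CS24}, sets the whole tail equal to $\se$ and calls this the worst case without proof. We call such a tail \emph{flat}.

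\underline{\emph{Main contributions:}} Our starting point is that the algorithm recovers a matrix \emph{exactly}, although not the ground truth.
\textbf{\emph{(i)}} We identify that matrix in a few lines (Theorem \ref{thm:alg}).
\textbf{\emph{(ii)}} We deduce the upper bound $\xi$ and its attainment (Theorem \ref{thm:main}). The bound holds for flat tails and all leading singular values, everywhere below and on the PT curve. Below the curve it also holds for tails of limited spread. The integral that defines $\xi$ turns out to be a rational function.
\textbf{\emph{(iii)}} We prove both sides of the PT (Theorem \ref{thm:pt}).
\textbf{\emph{(iv)}} We do not prove the bound $\xi$ for unrestricted tails, because it is false there, even up to a constant factor (Proposition \ref{prop:counter}). Proposition \ref{prop:all} gives a bound for all tails, which is sharp in the limit of small blocks.

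\subsection{Related prior work}

Three lines of work are relevant: (\textbf{\emph{i}}) nuclear norm recovery; (\textbf{\emph{ii}}) completion by Schur complements; and (\textbf{\emph{iii}}) angles between random subspaces.

(\textbf{\emph{i}}) The basic recovery guarantees are in \cite{CR09,RFP10}. The PT for a missing block is due to Capponi and Stojnic \cite{CS23a}, who treat an asymmetric model in \cite{CS23b}. We know of no earlier proof of the error formula other than the one in \cite{CS24}. Our Lemma \ref{lem:exact} is a case of the sufficient condition in \cite[Proposition 1]{CS24}. We prove it by the usual null space argument \cite{RXH08}, a matrix form of the $\ell_1$ argument of Donoho and Stark \cite{DS89}.

(\textbf{\emph{ii}}) It is well known that the error of the Nystr\"om extension \cite{WS01} is a Schur complement; see \cite{BW09}. Cai, Cai and Zhang \cite{CCZ16} build an estimator for a missing block on the same algebra. Our bound on the Schur complement is a variant of that of Gittens \cite[Theorem 1]{G11}. Epperly and Webber \cite{EW26} use monotonicity of Schur complements and two-level spectra in their sharp analysis of randomized Nystr\"om approximation. What we add is that, in the model of \cite{CS24}, the convex program returns this extension.

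(\textbf{\emph{iii}}) The density computed in \cite{CS24} is Wachter's law \cite{W80}; see Collins \cite{C05} for its form for projections and for its edges. The facts in our Lemma \ref{lem:gauss} are therefore classical. We prove them directly, without that law. We adapt the Gaussian comparison proof of the smallest singular value bound \cite{G85,DS01}, standard inverse Wishart identities \cite{M82}, and Gaussian bidiagonalization \cite{S85}.

\underline{\emph{Key highlights:}} Apart from textbook linear algebra and probability, we use two outside results: Gordon's inequality and the Gaussian Poincar\'e inequality. Both are stated in Appendix \ref{app:gauss}. No result of \cite{CS24} is used.

\section{Preliminaries of mathematical models}

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms, $|\cdot|$ for Euclidean length, and $\ip{A}{A'}=\tr(A^TA')$. The semidefinite order is $\preceq$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

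\subsection{Choice of the ground truth}\label{sec:X}

As in \cite[Theorem 3.5]{CS24}, the left and right singular vectors coincide:
\begin{equation}\label{eq:model}
X=U\diag(\sigma_1,\dots,\sigma_k,\epsilon_1,\dots,\epsilon_{n-k})U^T,\qquad
0\le\epsilon_j\le\se\le\sigma_{\min}\le\sigma_i\le\sigma_{\max}.
\end{equation}
Here $U$ is a Haar orthogonal matrix, the singular values are deterministic, and the positive constants $\se,\sigma_{\min},\sigma_{\max}$ do not depend on $n$. Let $P$ be the orthogonal projection onto the first $k$ columns of $U$, and let $Q=I-P$.

\subsection{Choice of the mask}

The first $l$ rows and the first $l$ columns are observed. Put $m=n-l$, and let $E\in\mR^{n\times m}$ consist of the last $m$ columns of the identity. The estimator is any
\begin{equation}\label{eq:prog}
\hat X\in\arg\min\{\|Z\|_*:\ Z=X-EDE^T,\ D\in\mR^{m\times m}\}.
\end{equation}
We work in the linear regime $k/n\to\beta\in(0,1)$, $l/n\to\eta\in(0,1)$, and use the normalization of \cite{CS24},
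\[
\RMSE\triangleq\frac{n\|\hat X-X\|_F}{\sqrt{n-k}\,(n-l)}.
\]
The position of the block relative to the leading subspace is described by
\[
B\triangleq E^TQE,\qquad q\triangleq\lambda_{\min}(B)=\min\{|Qw|^2:\ w\in\ran E,\ |w|=1\}.
\]

\section{Mathematical analysis}

We begin with the algebra. A matrix is recovered exactly if the missing coordinates lie within $45^\circ$ of its kernels.

\begin{lemma}[Exact recovery]\label{lem:exact}
Let $Z\in\mR^{n\times n}$. Suppose that every unit vector in $\ran E$ is at distance less than $1/\sqrt2$ from both $\ker Z^T$ and $\ker Z$. Then $\|Z+EDE^T\|_*>\|Z\|_*$ for all $D\ne0$.
\end{lemma}

\begin{proof}
Let $Q_1,Q_2$ project onto $\ker Z^T,\ker Z$, and put $P_i=I-Q_i$ and $W=EDE^T$. For some $s>1/2$, all singular values of $Q_iE$ are at least $\sqrt s$ and all those of $P_iE$ are at most $\sqrt{1-s}$. Deleting off-diagonal blocks does not increase the nuclear norm, so
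\[
\|Z+W\|_*\ge\|Z+P_1WP_2\|_*+\|Q_1WQ_2\|_*\ge\|Z\|_*-(1-s)\|D\|_*+s\|D\|_*.\qedhere
\]
\end{proof}

A matrix of full rank has no kernel, but we can give it one by changing only unobserved entries.

\begin{theorem}[Algebraic characterization of $\hat X$]\label{thm:alg}
Let $X\succ0$, and suppose that $\|(I-cX^{-1})E\|^2<1/2$ for some scalar $c$. Then \eqref{eq:prog} has the unique solution
\[
\boxed{\ \hat X=X-ESE^T,\qquad S\triangleq(E^TX^{-1}E)^{-1}.\ }
\]
\end{theorem}

\begin{proof}
The symmetric matrix $Z=X-ESE^T$ is feasible, and $ZX^{-1}E=E-E=0$. So for a unit vector $w\in\ran E$, the vector $cX^{-1}w$ lies in $\ker Z$. By hypothesis it is at distance less than $1/\sqrt2$ from $w$. Apply Lemma \ref{lem:exact}.
\end{proof}

In block notation $S=X_{22}-X_{21}X_{11}^{-1}X_{12}$. The program thus fills the block with the Nystr\"om extension $X_{21}X_{11}^{-1}X_{12}$.

\subsection{The recovery condition and the phase transition}

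For $0<\beta<\eta<1$, define acute angles by $\sin^2\varphi=1-\eta$ and $\sin^2\psi=\beta$. Then $\varphi+\psi<\pi/2$. Put
\begin{align*}
x_\pm&\triangleq\cos^2(\varphi\mp\psi)=\beta+\eta-2\beta\eta\pm2\sqrt{\beta\eta(1-\beta)(1-\eta)},\\
\mu&\triangleq\frac{\eta^2}{(\eta-\beta)^2}+\frac{\beta\eta(1-\eta)}{(\eta-\beta)^3}
=\frac{\eta(\eta^2-2\beta\eta+\beta)}{(\eta-\beta)^3}>1.
\end{align*}
The numbers $x_-,x_+$ are called $x_l,x_u$ in \cite{CS24}. The inequality $x_-\ge1/2$ says that $\sin\psi\le\sin(\pi/4-\varphi)$, that is, $\sqrt{2\beta}\le\sqrt\eta-\sqrt{1-\eta}$. Hence
\begin{equation}\label{eq:pt}
x_-\ge\tfrac12\quad\Longleftrightarrow\quad
\eta>\tfrac12\ \text{ and }\ \beta\le\beta_{wc}\triangleq\tfrac12-\sqrt{\eta-\eta^2},
\end{equation}
and in this region $x_-=1/2$ only when $\beta=\beta_{wc}$.

\begin{lemma}\label{lem:gauss}
Let $0<\beta<\eta<1$. Then
\[
\text{\rm(a)}\ \ q\ge x_--o_P(1),\qquad
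\text{\rm(b)}\ \ \tfrac1m\|B^{-1}\|_F^2=\mu+o_P(1),\qquad
\text{\rm(c)}\ \ q\le x_-+o_P(1).
\]
\end{lemma}

The proof is in Appendix \ref{app:gauss}. Part (c) is needed only for the failure half of the next theorem. The error formula depends on neither.

\begin{theorem}[Worst case phase transition]\label{thm:pt}
Let $X$ have rank $k$, and let its row and column spaces each be uniformly distributed, with any dependence between them. If $\eta>1/2$ and $\beta<\beta_{wc}$, then w.h.p.\ $X$ is the unique solution of \eqref{eq:prog}. If $\eta\le1/2$ or $\beta>\beta_{wc}$, and $X\succeq0$, then w.h.p.\ $X$ is not a solution.
\end{theorem}

\begin{proof}
In the first case $x_->1/2$. Apply Lemma \ref{lem:gauss}(a) to each of the two spaces, and then Lemma \ref{lem:exact}.

In the second case $q<1/2$ w.h.p.\ by Lemma \ref{lem:gauss}(c). This includes $\beta\ge\eta$, since $q$ is nonincreasing in $k$ and $x_-\to0$ as $\beta\uparrow\eta$. Take a unit vector $w\in\ran E$ with $|Qw|^2=q$. For $t>0$ the feasible matrix $X-tww^T$ has at most one negative eigenvalue. By first order perturbation on $\ker X$, its least eigenvalue is $-tq+O(t^2)$. Its nuclear norm is therefore $\tr X-t+2tq+O(t^2)$, which is less than $\|X\|_*$ for small $t$.
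\end{proof}

The statement in \cite[Theorem 3.3]{CS24} counts $\beta=\beta_{wc}$ as a case of recovery. There the limits $\beta,\eta$ do not decide the outcome: a diagonal argument from either side gives sequences that succeed and sequences that fail.

\subsection{The error below the phase transition}

The constant of \cite[Theorem 3.5]{CS24} is
\begin{equation}\label{eq:xi}
\xi\triangleq\frac{\se\sqrt J}{\sqrt{1-\beta}\,(1-\eta)},\qquad
J\triangleq\int_{x_-}^{x_+}\frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi x^3(1-x)}\,dx+\max(1-\beta-\eta,0).
\end{equation}
Our argument produces $\mu$ and never meets this integral. To compare the two, Appendix \ref{app:int} checks that $J=(1-\eta)\mu$. Thus
\begin{equation}\label{eq:ratio}
\boxed{\ \xi=\se\sqrt{\frac{\eta(\eta^2-2\beta\eta+\beta)}{(1-\beta)(1-\eta)(\eta-\beta)^3}}\ }
\qquad\text{and}\qquad
\frac{\RMSE}{\xi}=(1+o(1))\frac{\|\hat X-X\|_F}{\se\sqrt{\mu m}}.
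\end{equation}

\begin{theorem}[Exact $\RMSE$]\label{thm:main}
Let $X$ be as in \eqref{eq:model}, with $\eta>1/2$ and $\beta\le\beta_{wc}$.
\begin{enumerate}
\item[\rm(i)] Suppose that the tail is flat. More generally, let it lie in $[\theta\se,\se]$ for a constant $\theta\in(0,1]$ with
\begin{equation}\label{eq:spread}
\kappa^2\le1-\frac1{2x_-},\qquad\kappa\triangleq\frac{1-\theta}{1+\theta}.
\end{equation}
Then, for every choice of the leading singular values, $\mP(\RMSE\le\xi)\to1$.
\item[\rm(ii)] Let $0<\delta<1$. If the tail is flat and $\sigma_{\min}\ge\se/\delta$, then
$\mP\big((1-\delta)\xi<\RMSE\le\xi\big)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\se=1$, and put $c=2\theta/(1+\theta)$. For a flat tail $\theta=c=1$ and $\kappa=0$, so \eqref{eq:spread} holds by \eqref{eq:pt}.

\emph{1) The minimizer.} The matrix $I-cX^{-1}$ has norm at most $\kappa$ on $\ran Q$, and at most $\rho=1-c/\sigma_{\max}<1$ on $\ran P$. For a unit vector $w\in\ran E$ this gives
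\[
|(I-cX^{-1})w|^2\le\kappa^2s+\rho^2(1-s),\qquad s=|Qw|^2\in[q,1].
\]
The right side is affine in $s$. By \eqref{eq:spread} and $x_-<1$, it is strictly less than $1/2$ at both $s=x_-$ and $s=1$. By Lemma \ref{lem:gauss}(a), Theorem \ref{thm:alg} applies w.h.p., and then $\|\hat X-X\|_F=\|S\|_F$.

\emph{2) The upper bound.} With $a=1/\sigma_{\max}$ we have $X^{-1}\succeq(1-a)Q+aI$. Inversion reverses order and $1/x$ is convex, so
\[
0\prec S\preceq\big((1-a)B+aI\big)^{-1}\preceq(1-a)B^{-1}+aI.
\]
By Lemma \ref{lem:gauss}(b), $\|S\|_F/\sqrt m\le(1-a)\sqrt\mu+a+o_P(1)$. The constant is strictly less than $\sqrt\mu$, so \eqref{eq:ratio} gives (i).

\emph{3) Attainment.} In (ii) we have $X^{-1}\preceq Q+\delta P$. Since $q\ge1/2-o_P(1)$,
\[
S^{-1}\preceq B+\delta(I-B)\preceq(1+\delta+o_P(1))B.
\]
So $\|S\|_F/\sqrt m\ge\sqrt\mu/(1+\delta)-o_P(1)$. As $1/(1+\delta)>1-\delta$, this gives (ii).
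\end{proof}

\subsection{Unrestricted tails}

The restriction on the tail in Theorem \ref{thm:main}(i) cannot be dropped.

\begin{proposition}[The flat tail is not always the worst]\label{prop:counter}
Fix $0<\beta<1/2$ and $1<d<(1-2\beta)^{-1/2}$. There are constants $\eta_0<1$ and $C$, and a tail taking the values $0$ and $\se$ in fixed proportions, with the following property. If $\eta_0<\eta<1$ and $\sigma_{\min}\ge C\se$, then w.h.p.\ every solution of \eqref{eq:prog} satisfies $\|\hat X-X\|_F>d\,\se\sqrt m$.
\end{proposition}

For $\eta$ near $1$ the point $(\beta,\eta)$ is strictly below the PT curve, and $\sqrt\mu$ is near $1/(1-\beta)$. By \eqref{eq:ratio}, $\RMSE/\xi$ can therefore exceed any number less than $(1-\beta)/\sqrt{1-2\beta}$. This quantity is greater than one for every $\beta\in(0,1/2)$, and it is unbounded as $\beta\uparrow1/2$.

\begin{proof}
Let $\se=1$, $t=(d-1)/2$ and $\nu=2(1-\beta)/(1+d^2)$. The upper bound on $d$ says that $\nu d^2<1$. Give the eigenvalues $0$ and $1$ of $X$ the limiting proportions $\nu t^2$ and $\nu(1+t)^2$, which add up to $1-\beta$. Put $Y=(X+tI)^{-1}$ and $A_j=E^TY^jE$.

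Consider the feasible matrix $Z=X-EA_1^{-1}E^T$. It has at most $m$ negative eigenvalues. As in Theorem \ref{thm:alg}, $(Z+tI)YE=0$, so its negative eigenspace is exactly $\ran YE$. The reflection $G=I-2YEA_2^{-1}E^TY$ therefore satisfies $\ip GZ=\|Z\|_*$. For any solution $\hat X=X-EDE^T$ we get $\ip G{\hat X}\le\|\hat X\|_*\le\ip GZ$. Hence
\begin{equation}\label{eq:lower}
\|H\|_F\|D\|_F\ge\ip HD\ge\ip H{A_1^{-1}},\qquad H\triangleq E^TGE=I-2A_1A_2^{-1}A_1.
\end{equation}

Write $\approx$ for an operator norm error that is w.h.p.\ below any prescribed tolerance once $\eta_0$ is close to $1$ and $C$ is large. Let $\Pi$ be $P$ or the projection onto one of the two tail eigenspaces, and let $p$ be its limiting rank divided by $n$. Lemma \ref{lem:gauss}(a) applies to $\Pi$ with $1-p$ in place of $\beta$, and the corresponding $x_-$ tends to $p$ as $\eta\to1$. The three projections sum to $I$, so these three lower bounds force $E^T\Pi E\approx pI$. Consequently
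\[
A_1\approx\big(\nu t+\nu(1+t)\big)I=\nu d\,I,\qquad A_2\approx2\nu I,\qquad H\approx(1-\nu d^2)I\succ0.
\]
Now \eqref{eq:lower} bounds $\|D\|_F/\sqrt m$ from below by a number as close as we like to $1/(\nu d)$, which exceeds $d$.
\end{proof}

The same proof works if the tail value $0$ is replaced by a small positive constant. The following bound holds for every tail.

\begin{proposition}[All tails]\label{prop:all}
Let $X$ be as in \eqref{eq:model}, with any orthogonal $U$ for which $q>1/2$. Then every solution of \eqref{eq:prog} satisfies $\|\hat X-X\|_F\le\se\sqrt{m/(2q-1)}$. In particular, for Haar $U$, $\eta>1/2$ and $\beta<\beta_{wc}$,
\[
\RMSE\le\frac{\se}{\sqrt{(1-\beta)(1-\eta)(2x_--1)}}+o_P(1).
\]
\end{proposition}

The proof is in Appendix \ref{app:all}. Since $2x_--1\to1-2\beta$ as $\eta\to1$, Proposition \ref{prop:counter} shows that the bound is sharp in that limit.

\subsection{Interpretation of the method and the results}

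For a flat tail and large leading singular values, $\se X^{-1}$ is almost the projection $Q$. The hypothesis of Theorem \ref{thm:alg} then becomes $B\succ I/2$, and its conclusion becomes $S=\se B^{-1}$. This is why one curve governs both the ideal and the approximate problem. The least eigenvalue of $B$ locates the PT, and the typical length of a column of $B^{-1}$ gives the error. With a very uneven tail the Nystr\"om extension need not be optimal, and the error can be larger.

\section{Numerical results}

We record two checks that need no simulation.

\textbf{\emph{1) Flat tail:}} Table \ref{tab} compares \eqref{eq:ratio} with the values reported in \cite{CS24}. The theoretical values agree except at $\beta=0.1$. There $x_+=1$ and the integrand in \eqref{eq:xi} is unbounded, which may have affected the quadrature.

\begin{table}[ht]
\centering
\caption{$\RMSE/\se$ for $\eta=0.9$}\label{tab}
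\smallskip
\begin{tabular}{lcccc}
\hline
$\beta$ & 0.05 & 0.1 & 0.15 & 0.2\\
\hline
Closed form \eqref{eq:ratio} & 3.446 & 3.776 & 4.161 & 4.617\\
Theoretical value in \cite{CS24} & 3.446 & 3.755 & 4.161 & 4.617\\
Simulation in \cite{CS24} & 3.46 & 3.82 & 4.24 & 5.00\\
\hline
\end{tabular}
\end{table}

\textbf{\emph{2) Uneven tail:}} The effect in Proposition \ref{prop:counter} is visible for $n=3$ and $k=m=1$. Let the last row of $U$ be $(\sqrt7,\sqrt3,\sqrt6)/4$, so that $q=9/16$. As $\sigma_1\to\infty$, the function $\|X-dEE^T\|_*-\sigma_1$ of $d\ge0$ tends to
\[
1+\Big|1-\frac{9d}{16}\Big|-\frac{7d}{16}
\qquad\text{and}\qquad
\sqrt{1-\frac{3d}8+\frac{81d^2}{256}}-\frac{7d}{16}
\]
for the tails $(1,1)$ and $(0,1)$, respectively. The minimizers are $d=16/9$ and $d=8/3$. Thus the smaller tail gives the larger error. The bound of Proposition \ref{prop:all} is $\sqrt8$.

\section{Conclusion}

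For flat and moderately uneven tails below the PT, nuclear norm minimization with a missing block returns the Nystr\"om extension. The error formula of Capponi and Stojnic then reduces to one eigenvalue bound and one column length. For unrestricted tails their constant is not an upper bound in general. Propositions \ref{prop:counter} and \ref{prop:all} determine the worst case over all tails as $\eta\to1$. We have not determined it for fixed $\eta<1$.

\appendix

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

\subsection{Gaussian preliminaries}

\emph{Gordon's inequality} \cite{G85}; see also \cite{DS01}. Let $\mathcal A_{ij}$ and $\mathcal A'_{ij}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mE(\mathcal A_{ij}-\mathcal A_{i'j'})^2\le\mE(\mathcal A'_{ij}-\mathcal A'_{i'j'})^2$ for all indices, with equality when $i=i'$. Then $\mE\min_i\max_j\mathcal A_{ij}\ge\mE\min_i\max_j\mathcal A'_{ij}$.

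\emph{Gaussian Poincar\'e inequality.} A $1$-Lipschitz function of a standard Gaussian vector has variance at most one.

Realize $\ran P$ as the range of a standard Gaussian matrix $\Gamma\in\mR^{n\times k}$. Let $\Gamma_1$ consist of its first $l$ rows and $\Gamma_2$ of its last $m$ rows. Then $1-q=\|E^TP\|^2$ and $B=I-\Gamma_2(\Gamma^T\Gamma)^{-1}\Gamma_2^T$. With the Woodbury identity, these give
\begin{equation}\label{eq:rep}
q=\min_{x\ne0}\frac{|\Gamma_1x|^2}{|\Gamma x|^2},\qquad
B^{-1}=I+\Gamma_2\Omega\Gamma_2^T,\qquad\Omega\triangleq(\Gamma_1^T\Gamma_1)^{-1}.
\end{equation}

\subsection{The two estimates used for the error}

\underline{\emph{Part (a).}} Fix $\alpha\in(\varphi+\psi,\pi/2)$. Let $x,u,v$ range over the unit spheres of $\mR^k,\mR^l,\mR^m$, put $y=(u\sin\alpha,v\cos\alpha)$, and set
\[
F=\min_x\big(\sin\alpha\,|\Gamma_1x|-\cos\alpha\,|\Gamma_2x|\big)=\min_{x,v}\max_u\,y^T\Gamma x.
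\]
Compare $y^T\Gamma x$ with $g^Ty+h^Tx$, where $g,h$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by $2(1-x^Tx')(1-y^Ty')$. This is nonnegative and vanishes when $x=x'$. By Gordon's inequality,
\[
\mE F/\sqrt n\ge\sin\alpha\sqrt\eta-\cos\alpha\sqrt{1-\eta}-\sqrt\beta-o(1)=\sin(\alpha-\varphi)-\sin\psi-o(1).
\]
The constant on the right is positive, and $F$ is $1$-Lipschitz in $\Gamma$. So $F>0$ w.h.p., and then $q>\cos^2\alpha$ by \eqref{eq:rep}. Let $\alpha\downarrow\varphi+\psi$.

\medskip
\underline{\emph{Part (b).}} Let $T$ be the squared length of the first column of $B^{-1}$. All columns have the same length distribution, so $\mE\big|\|B^{-1}\|_F^2/m-\mu\big|\le\mE|T-\mu|$. If $g_1,\dots,g_m$ are the rows of $\Gamma_2$, then
\[
T=(1+g_1^T\Omega g_1)^2+\sum_{j\ge2}(g_j^T\Omega g_1)^2.
\]
The sum is $|\Omega g_1|^2$ times a $\chi^2_{m-1}$ variable. By rotational invariance of $\Omega$ we may replace $g_1$ by $|g_1|e_1$.

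Write $\Gamma_1=[a\ \ A]$ and regress $a$ on $A$, with coefficient vector $b$ and residual sum of squares $r\sim\chi^2_{l-k+1}$. Block inversion gives $\Omega e_1=(1,-b)/r$. In particular, $g_1^T\Omega g_1\sim\chi^2_k/\chi^2_{l-k+1}$. Given $A$, the vector $b$ is $N(0,(A^TA)^{-1})$, so the same identity for $A$ gives $|b|^2\sim\chi^2_{k-1}/\chi^2_{l-k+2}$. Thus $T$ has the law of
\[
\Big(1+\frac{|g_1|^2}{r}\Big)^2+\frac{\chi^2_{m-1}\,|g_1|^2}{r^2}\,(1+|b|^2).
\]
As $N\to\infty$, both $\chi^2_N/N$ and its reciprocal tend to $1$ in every $L^p$ with $p<\infty$. By H\"older's inequality the last display tends in $L^1$ to
\[
\Big(1+\frac{\beta}{\eta-\beta}\Big)^2+\frac{(1-\eta)\beta}{(\eta-\beta)^2}\Big(1+\frac{\beta}{\eta-\beta}\Big)=\mu.
\]

\subsection{The converse estimate}

\underline{\emph{Part (c).}} We build a test vector for \eqref{eq:rep}. Fix an integer $L$, and put
\[
\alpha=\varphi+\psi,\qquad
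\Lambda=\diag\big(-l^{-1/2}\sin\alpha\,I_l,\ m^{-1/2}\cos\alpha\,I_m\big).
\]
Start from a fixed unit vector $x_1\in\mR^k$. For $j=1,\dots,L$ define in turn:
\begin{itemize}
\item $z_j$, the component of $\Gamma x_j$ orthogonal to $y_1,\dots,y_{j-1}$;
\item $y_j$, the normalized component of $\Lambda z_j$ orthogonal to $y_1,\dots,y_{j-1}$;
\item $c_jx_{j+1}$, the component of $\Gamma^Ty_j$ orthogonal to $x_1,\dots,x_j$, where $c_j>0$ and $|x_{j+1}|=1$.
\end{itemize}
Since $\Gamma^Ty_i$ lies in the span of $x_1,\dots,x_{i+1}$, we have $\Gamma x_j=z_j+c_{j-1}y_{j-1}$, with the last term absent for $j=1$.

Each direction is determined by the products $\Gamma x_i$ and $\Gamma^Ty_i$ examined before it. Given those products, the unexamined block of $\Gamma$ is still standard Gaussian. So $c_j^2\sim\chi^2_{k-j}$, and $z_j$ is conditionally standard Gaussian on the orthogonal complement of $y_1,\dots,y_{j-1}$. Adding independent Gaussian components in these $j-1$ directions gives standard Gaussian vectors $h_j=z_j+O_P(1)$ in $\mR^n$, each independent of all earlier steps. As $\|\Lambda\|_F=1$ and $\|\Lambda\|\to0$, we have $y_j=\Lambda h_j+o_P(1)$.

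Put $x=L^{-1/2}\sum_{j\le L}x_j$ and $h=L^{-1/2}\sum_{j\le L}h_j$. Summing gives
\[
\Gamma x=(I+\sqrt k\,\Lambda)h-\sqrt{k/L}\,\Lambda h_L+o_P(\sqrt n).
\]
The vector $h$ is standard Gaussian. So the lengths of the two blocks of $(I+\sqrt k\,\Lambda)h/\sqrt n$ tend in probability to
\[
\cos\varphi-\sin\psi\sin\alpha=\cos\psi\cos\alpha
\qquad\text{and}\qquad
\sin\varphi+\sin\psi\cos\alpha=\cos\psi\sin\alpha.
\]
By \eqref{eq:rep}, $q\le\cos^2\alpha+O(L^{-1/2})+o_P(1)$. Let $L\to\infty$. \qed

\section{The integral in closed form}\label{app:int}

Put $\gamma=\eta-\beta$ and $s=\beta+\eta-2\beta\eta$, so that $(z-x_-)(z-x_+)=z^2-2sz+\gamma^2$. Let $r(z)$ be the square root of this polynomial that is holomorphic off $[x_-,x_+]$ and asymptotic to $z$ at infinity. Then $r(1)=|1-\beta-\eta|$, and near zero
\[
r(z)=-\gamma+\frac s\gamma z+\frac{s^2-\gamma^2}{2\gamma^3}z^2+O(z^3).
\]
The function $r(z)/(z^3(1-z))$ is $O(z^{-3})$ at infinity. Integrating it around the cut shows that the integral in \eqref{eq:xi} is half the sum of its residues at $0$ and $1$. The first residue is the sum of the three coefficients above, and the second is $-r(1)$. (If $x_+=1$, the singularity at $1$ is integrable and $r(1)=0$, so the same formula holds.) Therefore
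\[
J=\frac12\Big(-\gamma+\frac s\gamma+\frac{s^2-\gamma^2}{2\gamma^3}+1-\beta-\eta\Big)
=\frac{\eta(1-\eta)}{\gamma}+\frac{\beta\eta(1-\beta)(1-\eta)}{\gamma^3}=(1-\eta)\mu.
\]

\section{Proof of Proposition \ref{prop:all}}\label{app:all}

Let $\se=1$, and write a solution as $\hat X=X-W$ with $W=EDE^T$. The optimality condition gives a matrix $G$ with $\|G\|\le1$, $E^TGE=0$ and $\ip GX=\ip G{\hat X}=\|\hat X\|_*$. Since $X$ is symmetric, we may replace $G$ by its symmetric part.

The equality $\ip G{\hat X}=\|\hat X\|_*$ forces $G$ to exchange the left and right singular vectors of each nonzero singular value of $\hat X$. Hence $G\hat X=(\hat X^T\hat X)^{1/2}$ and $G\hat XG=\hat X^T$. The second identity gives $G(W-W^T)G=W^T-W$. The lower right block of the left side is zero, so $D=D^T$. Thus $\hat X$ is symmetric and commutes with $G$.

Put $R=(I-G)/2$, so that $0\preceq R\preceq I$ and $E^TRE=I/2$. Choose a common orthonormal eigenbasis of $R$ and $\hat X$. Let $v$ be a basis vector with $Rv=rv$ and $r>0$, and write $\hat Xv=-tv$ and $p=|E^Tv|^2$. Then $(2r-1)t=|t|$, so $t\ge0$. If $t>0$, then $r=1$, and $E^TRE=I/2$ gives $p\le1/2$.

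Let $w=Wv=(X+tI)v$ and $y=v^TXv\ge0$. Since $w\in\ran E$, we have $y+t=w^Tv\le\sqrt p\,|w|$. Also $QX^2\preceq QX\preceq X$. For $p>0$ it follows that
\[
q|w|^2\le|Qw|^2\le y+2ty+t^2\le\frac p2+\frac{(y+t)^2}{2p}\le\frac p2+\frac{|w|^2}2.
\]
The third inequality uses $y\le p/2+y^2/(2p)$, and $2p\le1$ when $t>0$. So $(2q-1)|Wv|^2\le|E^Tv|^2$. This also holds for $p=0$, since then $y=t=0$ and $w=0$.

Multiply by $r$ and sum over the basis:
\[
\tfrac12(2q-1)\|D\|_F^2=(2q-1)\tr(RW^2)\le\tr(E^TRE)=\tfrac m2.
\]
This is the first assertion. The second follows from Lemma \ref{lem:gauss}(a). \qed

\end{document}
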